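# On the minimal number of signals in time-varying feedback laws for nonholonomic control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth bracket-generating driftless systems on $\mathbb R^n$ under feedback laws $u=w_1(t)v^1(x)+\dots+w_p(t)v^p(x)$, with solutions understood in the classical sense. For $p\ge2$, we prove that global asymptotic stabilization by such a law is possible if and only if some $p$ admissible vector fields have no common zero outside the origin. The signals $w_j$ in this global result are smooth, but need not be periodic. If the control vector fields are independent at the origin, the same criterion on a closed ball characterizes exponential stabilization on that ball by periodic signals and Hölder coefficients. In both settings, two terms suffice if one control vector field has no zeros, and $m$ terms suffice for every system with $m\ge2$ inputs. Polynomial examples show that the bound $m$ cannot be lowered.

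## 1 INTRODUCTION

This paper concerns the nonholonomic system

$$\dot x=\sum_{i=1}^m u_if_i(x)=F(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1.1}$$

The fields $f_i$ are of class $C^\infty$ and bracket generating, that is, they and their iterated Lie brackets span $\mathbb R^n$ at every point. The rank of $F(x)$ may vary with $x$. When $\operatorname{rank}F(0)=m<n$, Brockett's condition [1] excludes stabilization by a continuous time-invariant feedback. We ask how much time dependence is then needed, and measure it by the number $p$ of terms in

$$u=\sum_{j=1}^p w_j(t)\,v^j(x). \tag{1.2}$$

We call $p$ the *length* of the feedback. A time-invariant part counts as one term.

Coron [2] proved that system (1.1) always admits a smooth periodic global stabilizer. His theorem gives no bound on the length. Explicit laws are available under an additional rank condition [3] and for systems in power form [4]. Local exponential stabilizers for general systems are constructed in [5]. They use sinusoids attached to Lie brackets, as do the sampled-data designs [6, 7, 8]. Experiments with such controllers under bandwidth and input constraints are reported in [9].

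In [10], Zuyev and Grushkovskaya analyze classical solutions, as opposed to sampled ones, for systems with degree of nonholonomy 2. Their feedback contains a time-invariant part and one sine–cosine pair for each missing direction, so its length is $2(n-m)+1$. They prove local convergence for small periods, under conditions on an averaged Lyapunov derivative and on the remainder of the Chen–Fliess expansion.

We determine how far this length can be reduced. Let $\kappa$ be the least number of vector fields of the form $F(x)v(x)$ that have no common zero outside the origin. A feedback of length less than $\kappa$ leaves a nonzero equilibrium. We show that, for $p\ge2$, there is no other obstruction. The result is global with general smooth signals (Theorem 1). With periodic signals, it holds on any prescribed ball, provided that $\operatorname{rank}F(0)=m$ (Theorem 2). In the setting of [10], the optimal length is 2. For systems of varying rank it can be as large as $m$. To our knowledge, neither the criterion nor this sharp bound was known.

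The proofs use the viewpoint of ensemble control, since one open-loop signal $w$ has to steer all initial states at once. Controllability on the group of diffeomorphisms is established in [11] with an unrestricted supply of feedback functions. Generic controllability of finite ensembles is proved in [12], and five vector fields on $\mathbb R^n$ that control all finite ensembles are given in [13]. The passage from Lie algebraic approximation to approximation of flows is known from [12, 14]. Our main new tool is Lemma 2, which produces a dense Lie algebra from the smallest possible number of admissible fields. Its proof uses a bracket identity familiar from extremum seeking [15].

Section 2 contains the two theorems and their proofs. Section 3 presents systems that require length $m$, and then returns to the example of [10]. Section 4 lists the questions that remain open.

## 2 CONTROL DESIGN

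In (1.2), the *signals* $w_j:[0,\infty)\to\mathbb R$ and the *coefficients* $v^j:\mathbb R^n\to\mathbb R^m$ are continuous, and $v^j(0)=0$. The closed-loop system is

$$\dot x=\sum_{j=1}^p w_j(t)A_j(x),\qquad A_j=Fv^j. \tag{2.1}$$

For $K\subset\mathbb R^n$, let $\kappa(K)$ be the least $p$ for which there are continuous maps $v^1,\dots,v^p:K\to\mathbb R^m$ such that $Fv^1,\dots,Fv^p$ have no common zero in $K$. We put

$$\kappa=\kappa(\mathbb R^n\setminus\{0\}),\qquad \kappa_R=\kappa(\{0<\|x\|\le R\}).$$

On an open set, the maps $v^j$ can be taken smooth by approximation.

The first two lemmas are stated on a Riemannian manifold $M$, which need not be connected. We write $e^{tY}$ for the flow of $Y$ and $L_Y$ for the derivative along $Y$. A field $Fv$ with smooth $v$ is called *admissible*. A Lie algebra of vector fields is *dense* if it approximates every smooth field, with all derivatives, on every compact set.

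The following lemma is known in essence [12, 14]. We need it for all intermediate initial times.

**Lemma 1.** *Let $A_1,\dots,A_p$ generate a dense Lie algebra on $M$. Let $K\subset M$ be compact, let $Y$ be a smooth field whose flow is defined on $K$ for $t\in[0,1]$, and let $\eta>0$. Then there is a smooth $w:[0,1]\to\mathbb R^p$, vanishing near $0$ and $1$, with the following property. Every solution of (2.1) with $t_0\in[0,1]$ and $x(t_0)\in K$ exists on $[t_0,1]$ and satisfies*

$$\operatorname{dist}\big(x(t),e^{(t-t_0)Y}x(t_0)\big)<\eta,\qquad t\in[t_0,1].$$

*Proof.* By density and Grönwall's inequality, we may assume that $Y=\sum_Ic_IA_I$, where the $A_I$ are iterated brackets of length at most $d$. For a bracket of length $l$, the classical commutator formula gives a composition of flows $e^{\pm sA_j}$ equal to $x\pm s^lA_I(x)+O(s^{l+1})$. Take $s=(|c_I|\tau)^{1/l}$ and compose over $I$. This gives a map

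$$\Psi_\tau(x)=x+\tau Y(x)+O(\tau^{1+1/d}),$$

made of a fixed number of flows with times $O(\tau^{1/d})$. The estimates are uniform on compact subsets of charts.

Let $1/\tau$ be an integer. Realize $\Psi_\tau$ on $[0,\tau]$ by smooth bump signals with disjoint supports, and repeat it $1/\tau$ times. The complete steps between $t_0$ and $t$ accumulate an error $O(\tau^{1/d})$ relative to the flow of $Y$. The at most two incomplete steps move the state by $O(\tau^{1/d})$. It remains to take $\tau$ small. ∎

The next lemma shows that a small perturbation makes the Lie algebra dense, without adding any field.

**Lemma 2.** *Let $f_1,\dots,f_m$ be bracket generating on $M$, and let $p\ge2$. Let $v=(v^1,\dots,v^p)$ be smooth, and assume that the fields $A_j=Fv^j$ have no common zero. For every continuous $\eta:M\to(0,\infty)$, there is a smooth $\tilde v$ with*

$$\|\tilde v-v\|+\|d(\tilde v-v)\|<\eta\quad\text{on }M$$

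*such that the fields $F\tilde v^j$ have no common zero and generate a dense Lie algebra. If $M$ is open in $\mathbb R^n$, one can also require that $\tilde v-v$, extended by zero, be smooth on $\mathbb R^n$.*

*Proof.* Fix a compactly supported admissible field $T$, a compact set $K$, integers $k,k_0\ge1$, and $\epsilon>0$. We first prove the following claim.

> There are perturbations of $v$, supported in a fixed compact set and arbitrarily small in $C^{k_0}$, after which some Lie polynomial in the $A_j$ is $\epsilon$-close to $T$ in $C^k(K)$.

Once a Lie polynomial satisfies such an inequality, it continues to do so under all further perturbations that are small enough in a suitable $C^{k'}(K)$.

*Step 1: a special case of the claim.* Suppose that $T=\chi^2Z$, where $Z$ is admissible and $\chi$ has compact support. Suppose also that, for some index $j$ and some smooth function $\sigma$ defined near $\operatorname{supp}\chi$,

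$$L_{A_j}\sigma=1,\qquad L_Z\sigma>0. \tag{2.2}$$

The field $Y=\chi(L_Z\sigma)^{-1/2}Z$ is admissible and compactly supported. For every $\omega>0$,

$$[\cos(\omega\sigma)Y,\ \sin(\omega\sigma)Y]=\omega(L_Y\sigma)Y=\omega T. \tag{2.3}$$

Choose an index $l\ne j$, which is possible because $p\ge2$. Replace $A_l$ by

$$A_l^\omega=A_l+\omega^{-k_0-1}\cos(\omega\sigma)Y.$$

The corresponding change of $v^l$ tends to zero in $C^{k_0}$ as $\omega\to\infty$.

We now recover both fields on the left of (2.3) by bracketing with $A_j$. Put $\mathcal D=[A_j,\cdot\,]$ and $d=k_0+2k+3$. Hermite interpolation at $0$ and $\pm\mathrm i$ gives real polynomials $P,Q$ that vanish to order $d$ at $0$ and satisfy

$$P(\mathrm i+z)=1+O(z^d),\qquad Q(\mathrm i+z)=-\mathrm i+O(z^d).$$

Since $L_{A_j}\sigma=1$, we have

$$P(\mathcal D/\omega)\big(e^{\mathrm i\omega\sigma}Y\big)=e^{\mathrm i\omega\sigma}P(\mathrm i+\mathcal D/\omega)Y,$$

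and likewise for $Q$. Moreover, $P(\mathcal D/\omega)A_l$ and $Q(\mathcal D/\omega)A_l$ are $O(\omega^{-d})$ in $C^{k+1}(K)$. Taking real parts, we obtain in $C^{k+1}(K)$

$$\begin{aligned}
E_1&:=\omega^{k_0+1}P(\mathcal D/\omega)A_l^\omega=\cos(\omega\sigma)Y+O(\omega^{k_0+k+2-d}),\\
E_2&:=\omega^{k_0+1}Q(\mathcal D/\omega)A_l^\omega=\sin(\omega\sigma)Y+O(\omega^{k_0+k+2-d}).
\end{aligned}$$

Both $E_1$ and $E_2$ are Lie polynomials in the perturbed fields. Their leading terms have norm $O(\omega^{k+1})$ in $C^{k+1}(K)$. Hence (2.3) gives

$$\omega^{-1}[E_1,E_2]=T+O(\omega^{k_0+2k+2-d})=T+O(\omega^{-1})\quad\text{in }C^k(K).$$

*Step 2: the general case of the claim.* The $A_j$ have no common zero, so $\operatorname{supp}T$ is covered by finitely many flow boxes, each belonging to one of the $A_j$. Choose subordinate functions $\chi_\alpha$ with $\sum\chi_\alpha^2=1$ on $\operatorname{supp}T$. In a flow box of $A_j$, let $\sigma$ be the flow time from a fixed transversal, and write

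$$\chi_\alpha^2T=\chi_\alpha^2(T+cA_j)-\chi_\alpha^2(cA_j).$$

For large $c$, both terms have the form treated in Step 1.

Condition (2.2) survives a $C^1$-small change of $A_j$, with the same $Z$, if $\sigma$ is replaced by the new flow time from the same transversal. We may therefore apply Step 1 to these finitely many terms in turn. Each perturbation is taken small enough to preserve the approximations already obtained. Adding the Lie polynomials with the appropriate signs proves the claim.

*Step 3: iteration.* Decrease $\eta$ so that no perturbation of size $\eta$ creates a common zero. List countably many requirements $(T,K,k,\epsilon)$ which together say that every admissible field lies in the closure of the Lie algebra. Meet them successively by means of the claim.

Choose the $\nu$-th perturbation to have $C^\nu$ norm at most $2^{-\nu}$ and pointwise $C^1$ size at most $2^{-\nu-1}\eta$. Also make it small enough that the sum of all later perturbations preserves each requirement already met. The series converges to a smooth $\tilde v-v$. If $M\subset\mathbb R^n$ and Euclidean norms are used, it converges in $C^\infty(\mathbb R^n)$.

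The closure of the resulting Lie algebra is a Lie algebra containing all admissible fields. For any smooth function $h$ and any iterated bracket $f_I$,

$$h[f_i,f_I]=[hf_i,f_I]+(L_{f_I}h)f_i. \tag{2.4}$$

Thus the closure contains all products $hf_I$. By the bracket-generating condition and a partition of unity, it contains every smooth field. ∎

We can now state the global result.

**Theorem 1.** *Let the fields of system (1.1) be smooth on $\mathbb R^n$ and bracket generating on $\mathbb R^n\setminus\{0\}$, and let $p\ge2$. The following are equivalent:*

- *i) $p\ge\kappa$;*
- *ii) for some feedback of length $p$, all classical solutions tend to zero;*
- *iii) some feedback of length $p$, with $C^\infty$ coefficients and $C^\infty$ signals, makes the origin uniformly globally asymptotically stable.*

*Proof.* Clearly iii) implies ii). A common zero of the $A_j$ is a constant solution of (2.1), so ii) implies i).

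Assume i), and choose smooth $v^1,\dots,v^p$ on $M=\mathbb R^n\setminus\{0\}$ such that the $A_j$ have no common zero. After multiplication by a suitable positive function, the $v^j$ extend smoothly by zero to the origin and $\|A_j(x)\|\le\|x\|/2$. By Lemma 2, we may assume that the $A_j$ generate a dense Lie algebra on $M$, that the $v^j$ are still smooth on $\mathbb R^n$ and vanish at $0$, and that $\|A_j(x)\|\le\|x\|$. In particular, all solutions of (2.1) exist for all future times.

We define $w$ successively on the intervals $[k,k+1]$. Given $w$ on $[0,k]$, put

$$\Gamma_k=\exp\int_0^k\sum_j|w_j(t)|\,dt,\qquad R_k=e^k\Gamma_k.$$

Apply Lemma 1 with $Y(x)=-x$ and $K=\{1/R_k\le\|x\|\le R_k\}$, and shift the resulting signal to $[k,k+1]$. If $\eta$ is small enough, then for $k\le s\le t\le k+1$ and $\|x(s)\|\le R_k$,

$$\|x(t)\|\le e^{2^{-k}}\max\big\{e^{s-t}\|x(s)\|,\ e^{-k}\big\}. \tag{2.5}$$

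For a solution with $\|x(s)\|<1/R_k$, this follows by applying Lemma 1 from the first time, if any, at which the solution reaches $K$.

Fix an integer $N\ge3$. Let $\|x(t_0)\|\le e^{N-3}$ and $t_1=\max\{t_0,N\}$. Grönwall's inequality gives $\|x(t)\|\le\Gamma_N\|x(t_0)\|$ on $[t_0,t_1]$. Iterating (2.5) and using $\sum_k2^{-k}=2$, we get

$$\|x(t)\|\le e^2\max\big\{\Gamma_Ne^{t_1-t}\|x(t_0)\|,\ e^{1-t}\big\},\qquad t\ge t_1. \tag{2.6}$$

The iteration is legitimate because the right-hand side is at most $R_N$, and $R_N\le R_k$ for $k\ge N$.

Since $t_1-t_0\le N$, estimate (2.6) gives boundedness and attraction on every ball, uniformly in $t_0\ge0$. It also bounds the solution by $e^2\max\{\Gamma_N\|x(t_0)\|,e^{1-N}\}$. Choosing first $N$ large and then $x(t_0)$ small proves uniform stability. ∎

*Remark.* The signals constructed above may be unbounded. Replacing $w(t)$ by $\dot\tau(t)w(\tau(t))$, with $\tau$ increasing slowly to infinity, makes them bounded. Uniform stability and global attraction are preserved, but attraction may cease to be uniform in $t_0$.

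For periodic signals we use the nilpotent approximation, in the following standard form [16]. Suppose that the $f_i$ are bracket generating at $0$, with degree of nonholonomy $r$. There are local coordinates $z$ centered at $0$ and integer weights $1=r_1\le\dots\le r_n=r$ such that, for the dilations $\Delta_\mu z=(\mu^{r_1}z_1,\dots,\mu^{r_n}z_n)$,

$$\mu\,\Delta_\mu^*f_i\to\hat f_i\quad\text{in }C^\infty_{\rm loc}\text{ as }\mu\to0. \tag{2.7}$$

The polynomial fields $\hat f_i$ satisfy $\mu\Delta_\mu^*\hat f_i=\hat f_i$ and are bracket generating on $\mathbb R^n$. Their components of weight 1 are constant and equal to those of $f_i(0)$, and the other components of $f_i(0)$ vanish.

**Theorem 2.** *Let the fields of system (1.1) be smooth and bracket generating in a neighborhood of the ball $\{\|x\|\le R\}$. Assume that $\operatorname{rank}F(0)=m$, let $r$ be the degree of nonholonomy at $0$, and let $p\ge2$.*

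- *a) If $p<\kappa_R$, then every feedback of length $p$ has a nonzero equilibrium in this ball.*
- *b) If $p\ge\kappa_R$, there are coefficients $v^1,\dots,v^p$, smooth outside the origin and Hölder continuous with exponent $1/r$, with the following property. For all $\varepsilon,\lambda>0$, there are smooth $\varepsilon$-periodic signals and a constant $C$ such that every classical solution with $\|x(t_0)\|\le R$ satisfies*

$$\|x(t)\|\le C\|x(t_0)\|^{1/r}e^{-\lambda(t-t_0)},\qquad t\ge t_0\ge0. \tag{2.8}$$

*Proof.* Part a) follows from the definition of $\kappa_R$. To prove b), we construct one signal that contracts near the origin and another that brings the whole ball close to the origin.

*Step 1: preparation.* For some $R'>R$, there is a smooth tuple $v$ on $M=\{0<\|x\|<R'\}$ whose fields have no common zero. Let $\rho$ be a smooth positive function on $M$ that equals $\big(\sum_i z_i^{2r!/r_i}\big)^{1/(2r!)}$ near the origin. There $\rho(\Delta_\mu z)=\mu\rho(z)$. On compact subsets of $\{\|x\|<R'\}$,

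$$c_1\|x\|\le\rho(x)\le c_2\|x\|^{1/r}. \tag{2.9}$$

Near the origin $F$ has rank $m$, so the absence of common zeros means simply that $v\ne0$. Compose $v$ with a smooth map that projects a small punctured neighborhood of $0$ along the dilations onto a level set of $\rho$, and multiply by a positive function. We may thus assume that $v=\rho\,\xi$ on a punctured neighborhood $\mathcal O\subset\{\|x\|<R/8\}$, where $\xi$ is dilation invariant and nowhere zero.

The fields $\rho\hat f_i$ descend to the compact manifold $H=(\mathbb R^n\setminus\{0\})/\Delta_2$. They are bracket generating and pointwise independent. With respect to them, $\xi$ defines $p$ fields on $H$ without a common zero.

*Step 2: the first signal.* Apply Lemma 2 on the disjoint union $H\sqcup M$. It gives perturbations $\hat\xi$ of $\xi$ and $\tilde v$ of $v$ whose fields generate a dense Lie algebra on this union. We take $\hat\xi$ and $\tilde v/\rho$ so close to $\xi$ on $\mathcal O$ that none of their convex combinations vanishes.

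Fix $0<\epsilon<\min\{R/20,(R'-R)/3\}$, and put $R_1=R+\epsilon$, $R_2=R+2\epsilon$. Use Lemma 1 with

$$K=H\sqcup\{R/2\le\|x\|\le R_1\},\qquad Y=-\sum_ir_iz_i\partial_{z_i}\ \text{on }H,\qquad Y=-x\ \text{on }M.$$

For small $\eta$, we obtain a signal $w^{\rm I}$ with two properties:

- Solutions starting in the annulus follow the flow of $-x$ with error less than $\epsilon$. In particular, they avoid $\mathcal O$.
- Solutions on $H$, lifted to $\mathbb R^n\setminus\{0\}$, satisfy $\rho(z(1))\le e^{-0.9}\rho(z(0))$.

Inside $\mathcal O$, interpolate between $\tilde v$ and $\rho\hat\xi$ so that the tuple equals $\rho\hat\xi$ near the origin. This creates no common zero. Apply Lemma 2 once more, now on $M$, with a function $\eta\le1$ that is at most $\rho^2$ near the origin. Take it so small elsewhere that the first property of $w^{\rm I}$ persists. Denote the final coefficients again by $v$. They generate a dense Lie algebra on $M$, and

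$$v=\rho\hat\xi+O(\rho^2)\quad\text{near }0, \tag{2.10}$$

where the remainder has a bounded gradient. Set $v(0)=0$, and cut $v$ off outside the ball of radius $R_2$.

By (2.7) and (2.10), the rescaled fields $\Delta_{2^{-k}}^*A_j$ converge, uniformly on compact subsets of $\mathbb R^n\setminus\{0\}$, to $\rho\sum_i\hat\xi_i^j\hat f_i$. This has two consequences. First,

$$|L_{A_j}\rho|\le c_3\,\rho\quad\text{for }0<\|x\|\le R_2, \tag{2.11}$$

so solutions can neither reach nor leave the origin, and they are unique. Second, continuous dependence for initial data in $\{1\le\rho\le2\}$ gives a small $\rho_0>0$ such that, under $w^{\rm I}$,

$$\rho(x(1))\le\tfrac12\rho(x(0))\quad\text{whenever }\rho(x(0))\le\rho_0. \tag{2.12}$$

*Step 3: the second signal.* Choose $\epsilon_0\le\epsilon$ such that $\|x\|\le2\epsilon_0$ implies $\rho(x)\le\rho_0$, and choose $\nu>0$ with $e^{-\nu}R_1\le\epsilon_0$. Lemma 1, with $Y=-\nu x$, $K=\{\epsilon_0\le\|x\|\le R_1\}$ and $\eta=\epsilon_0$, gives a signal $w^{\rm II}$.

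Under either $w^{\rm I}$ or $w^{\rm II}$, the following implications hold up to time $1$:

$$\begin{aligned}
\|x(t_0)\|\le R\ &\Longrightarrow\ \|x(t)\|\le R_1,\\
\|x(0)\|\le R_1\ &\Longrightarrow\ \|x(t)\|\le R_2\ \text{ and }\ \|x(1)\|\le R_1.
\end{aligned} \tag{2.13}$$

As in Theorem 1, a solution starting inside the inner sphere of the annulus is estimated from the time it first reaches that sphere. In the same way, $w^{\rm II}$ maps $\{\|x\|\le R_1\}$ into $\{\rho\le\rho_0\}$. By (2.11), it multiplies $\rho$ by at most some constant $C_0$.

*Step 4: the periodic signal.* Choose $k$ with $C_02^{-k}\le e^{-\lambda\varepsilon}$. One period consists of $w^{\rm II}$ followed by $k$ copies of $w^{\rm I}$. Since (2.1) has no drift, rescaling time and amplitude makes the period equal to $\varepsilon$.

By (2.13), a solution with $\|x(t_0)\|\le R$ stays in the ball of radius $R_2$, and it begins every later period in the ball of radius $R_1$. By (2.12), each complete period multiplies $\rho$ by at most $e^{-\lambda\varepsilon}$. By (2.11), each incomplete period multiplies it by a bounded factor. Together with (2.9), this proves (2.8).

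It remains to check the regularity of $h=\rho\hat\xi$. Homogeneity gives $\|h\|\le c\rho$ and $\|dh\|\le c\rho^{1-r}$ near $0$. Consider a segment of length $s\le1$ in the coordinates $z$. If $\rho\ge s^{1/r}$ along it, integration bounds the increment of $h$ by $cs^{1/r}$. Otherwise $\rho=O(s^{1/r})$ at both endpoints, and the increment is again $O(s^{1/r})$. By (2.10), $v$ is Hölder continuous with exponent $1/r$. ∎

The last lemma of this section estimates $\kappa$ and deals with length one.

**Lemma 3.** *Let the fields of system (1.1) be smooth and bracket generating on $\mathbb R^n$.*

- *a) We have $\kappa_R\le\kappa\le m$. If some $f_i$ has no zeros, then $\kappa=1$. If $\operatorname{rank}F\ge k$ everywhere, then $\kappa\le\lfloor n/k\rfloor+1$.*
- *b) Let $\operatorname{rank}F(0)=m<n$. Then no feedback of length one whose field $A_1$ has unique integral curves is asymptotically stabilizing.*

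*Proof.* a) The $f_i$ have no common zero, which gives the first assertion. The second is immediate. For the third, consider constant matrices $V\in\mathbb R^{m\times p}$. The pairs $(x,V)$ with $F(x)V=0$ lie in countably many manifolds of dimension $n+mp-kp$. If $kp>n$, their projections to $\mathbb R^{m\times p}$ have measure zero. Hence $F(x)V\ne0$ for all $x$, for almost every $V$.

b) The solutions are $e^{s(t)A_1}x(0)$, where $s(t)=\int_0^tw_1$. A nonzero integral curve does not reach the origin in finite time, so convergence forces $s(t)\to+\infty$ or $s(t)\to-\infty$. The origin is then asymptotically stable for $A_1$ or for $-A_1$. This contradicts Brockett's condition, which also holds for continuous feedback [17, Chap. 11]. ∎

Suppose that $\operatorname{rank}F(0)=m<n$, and restrict attention to stabilizers whose fields $A_j$ have unique integral curves. This class includes those constructed above. The minimal length is then exactly

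$$\max\{2,\kappa\}\ \text{ in Theorem 1},\qquad \max\{2,\kappa_R\}\ \text{ in Theorem 2}.$$

The spanning condition of [10] makes the $f_i$ pointwise independent. So, on every closed ball centered at $0$ in the domain considered there, the length $2(n-m)+1$ can be replaced by 2, and by nothing smaller.

## 3 CASE STUDY

We first show that the bound $\kappa\le m$ is attained, even when the system has full rank at the origin.

**Proposition 1.** *For all $m\ge2$ and $n\ge3m-2$, there is a smooth system (1.1), bracket generating on $\mathbb R^n$ and with $\operatorname{rank}F(0)=m$, such that $\kappa=m$ and $\kappa_R=m$ for large $R$. For $n=m(m+3)/2$, the system can be taken polynomial.*

*Proof.* Write $x=(q,s)\in\mathbb R^m\times\mathbb R^\ell$, where $\ell=n-m$. Put

$$g_i=\partial_{q_i}\quad(i\ne2),\qquad g_2=\partial_{q_2}+\sum_{k=1}^\ell q_1^k\,\partial_{s_k}.$$

The fields $g_1,\dots,g_m$ and $\operatorname{ad}_{g_1}^kg_2$, $1\le k\le\ell$, form a global frame.

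Since $\ell\ge2m-2$, Whitney's theorem gives an embedding $\iota:\mathbb{RP}^{m-1}\to\mathbb R^\ell\setminus\{0\}$. Choose a smooth symmetric $m\times m$ matrix $\Pi(s)$ such that $\Pi(\iota[\theta])=\theta\theta^\top$ for all unit vectors $\theta$. Choose a smooth function $d(s)\ge0$ whose zero set is the image of $\iota$. Define

$$G=\Pi(s)^2+\big(\|q\|^2+d(s)\big)I,\qquad f_j=\sum_{i=1}^mG_{ij}\,g_i. \tag{3.1}$$

If $\ell=m(m+1)/2$, we may let $s$ be the independent entries of $\Pi$ and take

$$\iota[\theta]=\theta\theta^\top,\qquad d=\operatorname{tr}\big((\Pi^2-\Pi)^2\big)+(\operatorname{tr}\Pi-1)^2.$$

The system is then polynomial.

Let $\Sigma=\{(0,\iota[\theta])\}$. Outside $\Sigma$, the matrix $G$ is positive definite. The system therefore has rank $m$ and is bracket generating there, in particular at the origin. On $\Sigma$ we have $G=\theta\theta^\top$.

To check bracket generation on $\Sigma$, let $\mathcal L$ be the Lie algebra generated by all admissible fields. By (2.4), it is the $C^\infty$-module spanned by the $f_i$ and their iterated brackets. Let $\mathcal J$ be the ideal of functions $h$ such that $hY\in\mathcal L$ for every smooth field $Y$. For admissible $X$, the identity

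$$(L_Xh)Y=[X,hY]-h[X,Y]$$

shows that $L_X\mathcal J\subset\mathcal J$.

Put $h_0=\det G$. Cramer's rule gives $h_0g_i\in\mathcal L$. Bracketing repeatedly with $h_0g_1$ gives $h_0^{k+1}\operatorname{ad}_{g_1}^kg_2\in\mathcal L$. Hence $h_0^{\ell+1}\in\mathcal J$.

Now fix a unit vector $\theta$ and take $X=\sum_j\theta_jf_j$. Its integral curve through $(0,\iota[\theta])$ satisfies $q(t)=t\theta+O(t^2)$. Since $h_0\ge\|q\|^{2m}$, the function $h_0^{\ell+1}$ vanishes only to finite order along this curve. So some element $L_X^k(h_0^{\ell+1})$ of $\mathcal J$ is nonzero at $(0,\iota[\theta])$, and the system is bracket generating at this point.

Finally, let $v^1,\dots,v^p$ be continuous on $\Sigma$, with $p\le m-1$. At the point $(0,\iota[\theta])$,

$$Fv^j=(\theta^\top v^j)\sum_i\theta_ig_i.$$

The map $\theta\mapsto\big(\theta^\top v^j(0,\iota[\theta])\big)_{j=1}^p$ from $S^{m-1}$ to $\mathbb R^p$ is continuous and odd. By the Borsuk–Ulam theorem, it has a zero. Thus $\kappa(\Sigma)\ge m$, and Lemma 3 gives the reverse inequality. ∎

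For system (3.1), every feedback of length less than $m$ has an equilibrium on $\Sigma$, whatever its frequencies, gains and waveforms. Length $m$ is achieved by Theorems 1 and 2.

At the other extreme is the Brockett integrator

$$\dot q=u,\qquad\dot Z=q\wedge u:=qu^\top-uq^\top, \tag{3.2}$$

with $q\in\mathbb R^m$, a skew-symmetric matrix $Z$, and $n=m(m+1)/2$. The case $m=4$ is the ten-dimensional example of [10], where a feedback of length 13 is used. Here the optimal length 2 can be achieved explicitly by Pomet's damping method [3]. Put

$$\sigma=q_1,\qquad c(\sigma)=(\sigma,\sigma^2,\dots,\sigma^{m-1},0)^\top,\qquad y=q-c(\sigma),$$

$$\Xi=Z-y\wedge c(\sigma)-\int_0^\sigma c\wedge c'\,d\tau,\qquad U=\tfrac12\|y\|^2+\tfrac12\sum_{i<j}\Xi_{ij}^2.$$

For any $\omega>0$, define the polynomial feedback

$$u=\zeta-\sigma c'(\sigma)+Uc'(\sigma)\sin\omega t,\qquad \zeta=-(I-e_1e_1^\top)\big(y-\Xi(y+2c(\sigma))\big). \tag{3.3}$$

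Direct differentiation gives

$$\dot\sigma=-\sigma+U\sin\omega t,\qquad\dot y=\zeta,\qquad\dot\Xi=(y+2c)\wedge\zeta,\qquad\dot U=-\|\zeta\|^2.$$

Thus the origin is stable and all solutions are bounded. By the invariance principle for periodic systems, each limit solution has $\zeta=0$ and constant $y,\Xi,U$.

If $U>0$ on a limit solution, then $\sigma$ is nonconstant, so $\zeta$ vanishes identically as a polynomial in $\sigma$. This gives $\Xi_{ij}=0$ for $i>j$, hence $\Xi=0$ and then $y=0$, a contradiction. Therefore $U\to0$ and $\sigma\to0$, and (3.3) is globally asymptotically stabilizing.

The use of classical solutions is essential here. Suppose that the signals in (1.2) are $\varepsilon$-periodic and that the coefficients are frozen at the times $k\varepsilon$, as in [6, 7]. System (3.2) is left-invariant for the group law $(q,Z)*(q',Z')=(q+q',Z+Z'+q\wedge q')$. The sampled period map therefore has the form

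$$\mathcal P(x)=x*E\big(v^1(x),\dots,v^p(x)\big),$$

where $E:\mathbb R^{mp}\to\mathbb R^n$ is smooth.

We use the following case of Horn's theorem [18]. Let $S_0\subset S_1\subset S_2$ be concentric balls, with $S_1$ open and the other two closed. A continuous map has a fixed point if, for some $k$, its iterates of orders $1,\dots,k-1$ send $S_1$ into $S_2$, and those of orders $k,\dots,2k-1$ send $S_1$ into $S_0$.

If the origin is asymptotically stable for $\mathcal P$, these inclusions hold with a positive margin for suitable balls. They then hold for $x\mapsto\mathcal P(x)*g^{-1}$ whenever $g$ is small. A fixed point of this map puts $g$ in the image of $E$. By Sard's theorem, $mp\ge n$. Thus sampled stabilization of (3.2) requires $p\ge(m+1)/2$, whereas $p=2$ suffices for classical solutions. The two notions already differ for $m=4$.

## 4 CONCLUSIONS AND FUTURE WORK

For classical solutions and $p\ge2$, the existence of a stabilizer of length $p$ depends only on whether $p$ admissible fields can avoid a common zero. Lie brackets, which determine the length in [10], impose no further cost. The largest length needed for systems with $m\ge2$ inputs is exactly $m$.

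Theorem 1 is global but does not provide periodic signals, while the periodic signals of Theorem 2 depend on the chosen ball. We have not proved that the optimal length can always be attained by a feedback that is both global and periodic. The general construction is also an existence proof: unlike the formulas of [10], it gives no useful bounds on amplitudes or frequencies. Finally, Lemma 3 and Proposition 1 place the largest length needed in dimension $n\ge4$ between $\lfloor(n+2)/3\rfloor$ and $n+1$. Its exact value remains open.
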